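# A SHORT PROOF OF LINEAR CONVERGENCE FOR SMOOTH STRONGLY CONVEX DISTRIBUTED OPTIMIZATION OVER UNBALANCED GRAPHS

Claude

*Autonomous unpublished manuscript*

Cheng and Liang analyzed a gradient tracking algorithm with one row stochastic and one column stochastic weight matrix. We give a short proof of its linear convergence for smooth strongly convex objectives on any fixed strongly connected graph, with an explicit step size range and an explicit rate. The proof adds two scalar inequalities whose coupling terms cancel. Under two conditions that the original proof uses but its statement omits, we recover the step size range and rate of Cheng and Liang with their constants, up to misprints. An example shows that their rate can fail without the second condition, and we give a corrected rate that does not need it.

*Keywords:* distributed optimization, unbalanced graph, gradient tracking, Lyapunov function, linear convergence rate

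*Classification:* 90C25, 68W15

## 1. INTRODUCTION

In distributed optimization, a group of agents minimizes a sum of private functions by exchanging messages along a graph. On an unbalanced directed graph, doubly stochastic weights are not readily available. One remedy is the Push-Sum protocol [7], which is combined with gradient tracking in Push-DIGing [10]. Another is to pair a row stochastic matrix with a column stochastic one, as Cai and Ishii did for average consensus [2].

Xin and Khan [14] and Pu et al. [12] brought the second idea to optimization, under the names AB and Push-Pull, and proved linear convergence for smooth strongly convex functions. Theirs are the simplest proofs we know. Both bound three errors in terms of one another and then control the spectral radius of a $3\times3$ matrix. Cheng and Liang [4] treated a variant with degree-based weights by a cycle of four small gain estimates. Their main result, [4, Theorem 3.11], states an explicit step size range and rate.

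The purpose of this paper is a simpler proof of that result. Firstly, for smooth strongly convex functions on a fixed strongly connected graph, we prove linear convergence in an explicit step size range from two scalar inequalities (Theorem 3.3). The only outside facts used are the Perron–Frobenius theorem and the textbook bounds for smooth convex functions. Secondly, we deduce the range and rate of [4] under the two additional conditions invoked in its proof (Corollary 3.7). Thirdly, we show that the theorem is false exactly as printed: without the second condition, the rate must take the Perron vectors into account.

Section 2 sets up the problem. Section 3 contains the convergence analysis and the comparison with [4], Section 4 the counterexample, and Section 5 the conclusions. The lemmas are proved in the Appendix.

## 2. PRELIMINARIES AND PROBLEM FORMULATION

We collect here the notation, the assumptions and two standard facts.

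### 2.1. Basic notation

Vectors $y_1,\dots,y_n\in\mathbb R^m$ held by the agents are the rows of a matrix $\mathbf y\in\mathbb R^{n\times m}$, and $\bar y=\frac1n\mathbf 1^\top\mathbf y$ is their mean, where $\mathbf 1\in\mathbb R^n$ is the all-ones column. We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_2$ for the spectral norm.

### 2.2. Graph theory

The $n\ge2$ agents are the nodes of a fixed directed graph. Node $i$ has in-neighbor set $\mathcal N^i_{\rm i}$, in-degree $d^i_{\rm i}$ and out-degree $d^i_{\rm o}$, none of which counts $i$ itself.

**Assumption 1.** The graph is strongly connected.

Fix $\rho\in(0,1)$. The row stochastic matrix $\Phi$ and the column stochastic matrix $\Psi$ have the nonzero entries
$$\phi_{ii}=1-\rho,\qquad \phi_{ij}=\frac{\rho}{d^i_{\rm i}}\quad(j\in\mathcal N^i_{\rm i}),\qquad \psi_{ij}=\frac1{d^j_{\rm o}+1}\quad(j\in\mathcal N^i_{\rm i}\cup\{i\}).$$
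These are the weights of [4, (9)], with the indices corrected so that the matrices are stochastic in the sense required there.

Both matrices are irreducible with positive diagonal. By the Perron–Frobenius theorem [6, Chapter 8], there are unique positive probability vectors with $\pi^\top\Phi=\pi^\top$ and $\Psi v=v$, and
$$A_k=\Phi^k-\mathbf 1\pi^\top,\qquad B_k=\Psi^k-v\mathbf 1^\top$$
tend to zero geometrically. Fix any $r\in(0,1)$ and $a,b\ge1$ such that, for all $k\ge0$,
$$\|A_k\|_2\le ar^k,\quad \|\mathbf 1\pi^\top\|_2\le a,\qquad \|B_k\|_2\le br^k,\quad \|v\mathbf 1^\top\|_2\le b. \tag{1}$$
Put $\theta=n\pi^\top v$. Since $\theta=\|\mathbf 1\pi^\top v\mathbf 1^\top\|_2$, we have $0<\theta\le ab$.

### 2.3. Problem formulation

The agents minimize $\sum_{i=1}^nf_i(x)$ over $x\in\mathbb R^m$, where each $f_i$ is differentiable. Let
$$D_i(y,x)=f_i(y)-f_i(x)-\langle\nabla f_i(x),y-x\rangle .$$

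**Assumption 2.** Each $\nabla f_i$ is $L_i$-Lipschitz.

**Assumption 3.** For each $i$ there is $\mu_i>0$ with $D_i(y,x)\ge\frac{\mu_i}2\|y-x\|^2$ for all $x,y$.

Write $L=\max_iL_i$ and $\bar\mu=\frac1n\sum_i\mu_i\le L$, and let $x^*$ be the unique minimizer. Convexity and Assumption 2 give [11, Theorem 2.1.5]
$$\frac1{2L}\|\nabla f_i(y)-\nabla f_i(x)\|^2\le D_i(y,x)\le\frac L2\|y-x\|^2. \tag{2}$$

## 3. MAIN RESULTS

We recall the algorithm, prove its convergence, and then express the result in the constants of [4].

### 3.1. Distributed algorithm

Let $\nabla f(\mathbf x)$ have rows $\nabla f_i(x_i)$. Starting from any $\mathbf x^0$ and from $\mathbf g^0=-\nabla f(\mathbf x^0)$, the algorithm [4, (10)] is
$$\mathbf x^{t+1}=\Phi\mathbf x^t+\alpha\mathbf g^t,\qquad \mathbf g^{t+1}=\Psi\mathbf g^t-\nabla f(\mathbf x^{t+1})+\nabla f(\mathbf x^t). \tag{3}$$
Introduce
$$\mathbf p^t=\mathbf x^t-\mathbf 1x^*,\qquad \mathbf u^t=\nabla f(\mathbf x^t)-\nabla f(\mathbf 1x^*),\qquad \mathbf s^t=\alpha(\mathbf g^t+\mathbf u^t).$$
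In terms of $w^t=(\mathbf p^t,\mathbf s^t)$, the iteration reads
$$w^{t+1}=Tw^t-\alpha J\mathbf u^t, \tag{4}$$
where
$$T(\mathbf p,\mathbf s)=(\Phi\mathbf p+\mathbf s,\ \Psi\mathbf s),\qquad J\mathbf u=(\mathbf u,\ (\Psi-I)\mathbf u).$$
The subspace $W=\{(\mathbf p,\mathbf s):\mathbf 1^\top\mathbf s=0\}$ is invariant under $T$ and contains the range of $J$. It also contains $w^0$, because $\sum_i\nabla f_i(x^*)=0$. Hence $w^t\in W$ for all $t$.

### 3.2. Connection with other methods

Up to the position of the mixing matrices, (3) is the method of [12, 14]. Those papers follow the average $\pi^\top\mathbf x^t$, which makes a gradient step perturbed by the tracking error. We follow instead the consensus value that (4) would reach if its input $\mathbf u$ were switched off. This value moves by an exact multiple of the mean gradient.

The ingredients have precedents.

- The feedback form (4) appears in the dissipativity analysis of Han [5].
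- For doubly stochastic weights, Alghunaim [1] uses the same variables, a converse Lyapunov norm for the joint disagreement, and a Lyapunov function with two terms. This is the closest argument we know. In that setting the plain average already makes an exact step.
- Liang, Luo and Yuan [8] observe that the tracking perturbation in Push-Pull telescopes over blocks of iterations.
- Wang et al. [13] correct the weighted average by a functional of the tracker residual in their study of stochastic Push-Pull. Auxiliary iterates are also the basis of perturbed iterate analysis [9].

Our contribution is to combine these ideas for (3) so that the two resulting inequalities have the same coupling term with opposite signs.

### 3.3. Convergence analysis

Throughout this subsection, Assumptions 1–3 hold and
$$0<\alpha<\frac{(1-r)^2}{16abL}. \tag{5}$$
Set $\tau=2\sqrt{\alpha abL}$ and $\delta=r+\tau$, so that (5) says $\delta+\tau<1$.

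For $w\in W$, let $P_k(w)$ be the first component of $T^kw$. Define its limit and the size of its transient by
$$\mathbf 1Z(w)=\lim_{k\to\infty}P_k(w),\qquad E(w)=\sup_{k\ge0}\delta^{-k}\|P_k(w)-\mathbf 1Z(w)\|.$$
Along the iteration, write
$$z^t=Z(w^t),\qquad e_t=E(w^t),\qquad q_t=\frac{\|\mathbf u^t\|}{2L}.$$

*1) The network inequality.*

**Lemma 3.1.** The map $Z:W\to\mathbb R^m$ is well defined and linear, and $E$ is a finite seminorm on $W$. Moreover,
$$\|\mathbf p^t-\mathbf 1z^t\|\le e_t,\qquad z^{t+1}=z^t-\alpha\theta\bar u^t,\qquad e_{t+1}\le\delta e_t+\tau q_t. \tag{6}$$

*2) The descent inequality.*

**Lemma 3.2.** For all $t\ge0$,
$$n\|z^{t+1}\|^2\le(1-\alpha\theta\bar\mu)\,n\|z^t\|^2+\alpha\theta L\,(e_t^2-q_t^2). \tag{7}$$

The main theorem follows by adding the two.

**Theorem 3.3.** Under Assumptions 1–3, for every step size satisfying (5) and every $\mathbf x^0$, we have $\|\mathbf x^t-\mathbf 1x^*\|=O(\lambda^t)$, where
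$$\lambda=\max\Big\{\sqrt{1-\alpha\theta\bar\mu},\ \ r+4\sqrt{\alpha abL}\Big\}<1. \tag{8}$$

*Proof.* Let $\nu=\delta+\tau$, the second number in (8). By (6) and the Cauchy–Schwarz inequality,
$$e_{t+1}^2\le\nu(\delta e_t^2+\tau q_t^2)=\nu^2e_t^2-\nu\tau\,(e_t^2-q_t^2).$$
Multiply this by $c=\alpha\theta L/(\nu\tau)$ and add (7). The terms in $e_t^2-q_t^2$ cancel, so $H_t=n\|z^t\|^2+ce_t^2$ satisfies $H_{t+1}\le\lambda^2H_t$. Therefore
$$\|\mathbf p^t\|\le\sqrt n\|z^t\|+e_t\le\sqrt{(1+c^{-1})H_0}\;\lambda^t. \qquad\square$$

**Remark 3.4.** The range (5) does not involve the $\mu_i$. The formulas for the weights are not used either: the proof applies to any row stochastic $\Phi$ and column stochastic $\Psi$ satisfying (1) with $\pi^\top v>0$.

**Remark 3.5.** For any $\varepsilon\in(0,1]$, Theorem 3.3 remains true with $(\bar\mu,L)$ replaced by $\big((1+(1-\varepsilon)^2)\bar\mu,\ L/\varepsilon\big)$ in (5) and (8); see the Appendix. For small $\alpha$, the choice $\varepsilon=\sqrt\alpha$ gives the rate $1-\alpha\theta\bar\mu+O(\alpha^{3/2})$, in agreement with [12, Remark 6]. Section 4 shows that the coefficient $\theta\bar\mu$ cannot be improved in general.

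### 3.4. The estimate of Cheng and Liang

Let $\mathcal L=I-\frac1n\mathbf 1\mathbf 1^\top$, $V^t=\operatorname{diag}(\Psi^t\mathbf 1)$ and $\hat\Psi^t=(V^t)^{-1}\Psi V^{t-1}$. The constants of [4] are
$$\delta_1=\sup_{t\ge1}\|\mathcal L(V^t)^{-1}\|_2,\quad \delta_2=\sup_{t\ge1}\|\mathcal L\hat\Psi^t\|_2,\quad \delta_3=\|\mathcal L\Phi\|_2,\quad \delta_4=\sup_{t\ge0}\|\mathcal LV^t\|_2,$$
$$\gamma=\max_i\frac{d^i_{\rm o}}{d^i_{\rm o}+1},\quad \bar\delta=\max\{\delta_2,\delta_3,\gamma\},\quad c_2=\frac{2(2-\gamma)\sqrt{nm}}{1-\gamma},\quad c_4=\Big(\sum_i(nv_i)^{-2}\Big)^{1/2},$$
$$\kappa_3=\sqrt{\frac{2(n+1)L}{\bar\mu}},\qquad \sigma=\frac{3\delta_4L(1+\kappa_3)(\sqrt n\,\delta_1+c_2c_4+1)}{\zeta\bar\mu}.$$
With parameters $\zeta,\xi\in(0,1)$, [4, Theorem 3.11] asserts the rate $O(\lambda_0^t)$ for
$$0<\alpha\le\frac{3(1-\bar\delta)^2}{2\bar\mu\sigma}, \tag{9}$$
where
$$\lambda_0=\max\Bigg\{\sqrt{\frac{3-2\alpha\bar\mu}{3(1-\xi)}},\ \ \bar\delta+\sqrt{\frac{2\alpha\bar\mu\sigma}3}\Bigg\}. \tag{10}$$

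This transcription resolves two misprints.

- In [4], (10) is written as two cases, separated at the point where the two expressions agree. The closed form [4, (36)] for that point lacks a factor $\sigma$ under the root.
- We read $\delta_4$ as an operator norm, which is how [4, (61)] uses it. Read as the norm of the vector $\mathcal L\Psi^t\mathbf 1$, it would vanish for doubly stochastic $\Psi$ and leave $\alpha$ unrestricted.

The proof in [4] uses two conditions that are absent from the statement. The first is $\bar\delta<1$, required by its Lemmas 3.5 and 3.6. The second is [4, (31d)], a hypothesis of its Lemma 3.9:
$$\lambda_0\|\mathbf k\|\le\sqrt{\alpha\xi n\bar\mu},\qquad \mathbf k=\mathbf 1^\top(\Phi-I). \tag{11}$$
There, (11) is met by choosing $\|\mathbf k\|$. But $\mathbf k$ is determined by the weights, so (11) is a restriction.

**Lemma 3.6.** Let Assumptions 1–3 hold and $\bar\delta<1$. Then (1) holds with $r=\bar\delta$, $a=\sqrt n$ and $b=v_{\max}/v_{\min}$, where $v_{\max}$ and $v_{\min}$ are the extreme entries of $v$. For these values, $24abL<\bar\mu\sigma$.

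**Corollary 3.7.** Let Assumptions 1–3 hold and $\bar\delta<1$. For every $\alpha$ in the range (9), $\mathbf x^t$ converges linearly to $\mathbf 1x^*$, and the error is $O(\lambda_1^t)$ with
$$\lambda_1=\max\Big\{\sqrt{1-\alpha\theta\bar\mu},\ \ \bar\delta+\sqrt{2\alpha\bar\mu\sigma/3}\Big\}.$$
If (11) holds, or if $\theta\ge2/3$, the error is $O(\lambda_0^t)$.

*Proof.* With $r,a,b$ from Lemma 3.6,
$$16\alpha abL<2\alpha\bar\mu\sigma/3\le(1-r)^2.$$
So Theorem 3.3 applies, and $\lambda\le\lambda_1$. If $\theta\ge2/3$, then $\lambda_1\le\lambda_0$.

Now assume (11). We may suppose $\lambda_0<1$, which forces $\xi<\alpha\bar\mu\le\alpha L$. Since $\lambda_0\ge\gamma\ge\frac12$, condition (11) gives $\|\mathbf k\|\le2\alpha L\sqrt n$. The series $\sum_{j\ge0}\mathbf kA_j=\sum_{j\ge0}\mathbf 1^\top(\Phi^{j+1}-\Phi^j)$ telescopes to $n\pi^\top-\mathbf 1^\top$. Multiplying by $v$ and using $\sqrt n\|v\|=\|v\mathbf 1^\top\|_2\le b$, we obtain
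$$|\theta-1|\le\frac{a\|\mathbf k\|\|v\|}{1-r}\le\frac{2\alpha abL}{1-r}<\frac18 .$$
Thus $\theta\ge2/3$ in this case too. $\square$

## 4. A COUNTEREXAMPLE

We show that the rate (10) can fail without (11), even when $\bar\delta<1$.

*The graph.* Take two complete directed graphs on $G=\{1,\dots,N\}$ and $G'=\{1',\dots,N'\}$, with $N\ge24$. Add all edges from $G$ to $G'$, and the edges $i'\to i$. This graph is strongly connected, and the Appendix checks that $\bar\delta<1$.

By symmetry, $\pi$ and $v$ are constant on each group. Their total masses satisfy the balance equations
$$\frac{v(G)}2=\frac{v(G')}{N+1},\qquad \frac{\pi(G)}N=\frac{N\pi(G')}{2N-1}.$$
Hence $v(G)<2/N$ and $\pi(G')<2/N$, so
$$\theta=2\big[\pi(G)v(G)+\pi(G')v(G')\big]<\frac8N\le\frac13 .$$

*The objective.* Let $m=1$, $f_i(x)=x^2/2$ and $\mathbf x^0=\mathbf 1$. Then $\bar\mu=1$ and $\mathbf u^t=\mathbf p^t$, so (4) is the linear iteration $w^{t+1}=(T-\alpha JP_0)w^t$ on $W$, with $w^0=(\mathbf 1,0)$.

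The map $T$ is block triangular, and $1$ is a simple eigenvalue of its restriction to $W$. The right eigenvector is $w^0$ and the left eigenvector is $Z$, with $Z(w^0)=1$. Also $Z(J\mathbf 1)=\theta$ by (13) below. By first-order perturbation of a simple eigenvalue [6, Section 6.3], the iteration has the eigenvalue
$$\lambda_\alpha=1-\alpha\theta+O(\alpha^2),$$
with a left eigenvector $Z_\alpha$ tending to $Z$. For small $\alpha$ we therefore have $Z_\alpha(w^t)=\lambda_\alpha^tZ_\alpha(w^0)$ and $Z_\alpha(w^0)\neq0$.

Choose $\xi=\alpha^2$. For small $\alpha$, the first case of [4, (26)] applies, whether or not the separating point is corrected, and
$$\lambda_0=1-\alpha/3+O(\alpha^2)<\lambda_\alpha.$$
If $\mathbf x^t$ were $O(\lambda_0^t)$, so would be $\mathbf g^t=(\mathbf x^{t+1}-\Phi\mathbf x^t)/\alpha$, and hence $w^t$ and $Z_\alpha(w^t)$. This is a contradiction.

The threshold $1/3$ is sharp for small steps: if $\theta>1/3$, Remark 3.5 gives the rate (10) for all sufficiently small $\alpha$.

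## 5. CONCLUSIONS

For smooth strongly convex objectives on a fixed strongly connected graph, linear convergence of (3) in the range (5) follows from one network inequality and one descent inequality. When $\bar\delta<1$, the result covers the whole step size range of [4]. It gives the rate of [4] under condition (11), and a corrected rate involving $\theta=n\pi^\top v$ without that condition. Time-varying graphs are not treated here.

## APPENDIX

The first two proofs complete the proof of Theorem 3.3. The others concern only Remark 3.5 and the comparison with [4].

### Proof of Lemma 3.1

Let $w=(\mathbf p,\mathbf s)\in W$. Then $\Psi^j\mathbf s=B_j\mathbf s$, so $P_k(w)=\Phi^k\mathbf p+\sum_{j<k}\Phi^{k-1-j}B_j\mathbf s$. With $Z(w)=\pi^\top\big(\mathbf p+\sum_{j\ge0}B_j\mathbf s\big)$, this becomes
$$P_k(w)-\mathbf 1Z(w)=A_k\mathbf p+\sum_{j<k}A_{k-1-j}B_j\mathbf s-\mathbf 1\pi^\top\sum_{j\ge k}B_j\mathbf s. \tag{12}$$
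By (1), the right side is $O((k+1)r^k)$. Thus $\mathbf 1Z(w)$ is the limit of $P_k(w)$, and $E$ is a finite seminorm because $\delta>r$. Taking $k=0$ gives $\|\mathbf p-\mathbf 1Z(w)\|\le E(w)$. Since $P_k(Tw)=P_{k+1}(w)$, we also have
$$Z(Tw)=Z(w),\qquad E(Tw)\le\delta E(w).$$

For $w=J\mathbf u$ we have $B_j\mathbf s=(B_{j+1}-B_j)\mathbf u$, so $\sum_{j\ge k}B_j\mathbf s=-B_k\mathbf u$. The norm of (12) is then at most
$$\big(ar^k+2abkr^{k-1}+abr^k\big)\|\mathbf u\|\le\frac{2ab}{\tau}\,\delta^k\|\mathbf u\|,$$
because $\delta^k\ge r^k+k\tau r^{k-1}$ and $\tau<1\le b$. As $\tau^2=4\alpha abL$, we conclude that
$$Z(J\mathbf u)=\pi^\top(I-B_0)\mathbf u=\theta\bar u,\qquad \alpha E(J\mathbf u)\le\frac{\tau\|\mathbf u\|}{2L}. \tag{13}$$
Applying $Z$ and $E$ to (4) gives (6). $\square$

### Proof of Lemma 3.2

Omit the index $t$. Expanding the definition of $D_i$ gives the three-point identity [3]
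$$\langle u_i,z\rangle=D_i(x^*+z,\,x^*)+D_i(x^*,\,x_i)-D_i(x^*+z,\,x_i).$$
Bound the first term by Assumption 3 and the other two by (2):
$$2\langle u_i,z\rangle\ge\mu_i\|z\|^2+\frac1L\|u_i\|^2-L\|p_i-z\|^2. \tag{14}$$
Summing over $i$ and using (6) yields $2n\langle\bar u,z\rangle\ge\bar\mu n\|z\|^2+4Lq^2-Le^2$. Also $n\|\bar u\|^2\le\|\mathbf u\|^2=4L^2q^2$. Hence
$$n\|z-\alpha\theta\bar u\|^2\le(1-\alpha\theta\bar\mu)\,n\|z\|^2+\alpha\theta L\big[e^2-4(1-\alpha\theta L)q^2\big].$$
This implies (7), since $\alpha\theta L\le\alpha abL<1/16$. $\square$

### Proof of Remark 3.5

In the three-point identity, bound the middle term instead by
$$2D_i(x^*,x_i)\ge(1-\varepsilon)\mu_i\|p_i\|^2+\frac\varepsilon L\|u_i\|^2,$$
and use $\|p_i\|^2\ge(1-\varepsilon)\|z\|^2-(\varepsilon^{-1}-1)\|p_i-z\|^2$. Since $\mu_i\le L$, this gives (14) with $(1+(1-\varepsilon)^2)\mu_i$ and $L/\varepsilon$ in place of $\mu_i$ and $L$. The proof of Theorem 3.3 uses smoothness and strong convexity only through (14). $\square$

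### Proof of Lemma 3.6

If $Q\mathbf 1=\mathbf 1$, then $\mathcal LQ=\mathcal LQ\mathcal L$. If also $M\mathbf 1=0$, then $M=M\mathcal L$, and so $MQ^k=M(\mathcal LQ)^k$.

Let $\Delta=\operatorname{diag}(v)$. The matrix $\hat\Psi=\Delta^{-1}\Psi\Delta=\lim_t\hat\Psi^t$ is row stochastic, and $\|\mathcal L\hat\Psi\|_2\le\delta_2$. The preceding observation gives
$$A_k=(I-\mathbf 1\pi^\top)(\mathcal L\Phi)^k,\qquad B_k=(\Delta-vv^\top)(\mathcal L\hat\Psi)^k\Delta^{-1}.$$
The matrix $I-\mathbf 1\pi^\top$ annihilates $\mathbf 1$, and for a unit vector $y\perp\mathbf 1$,
$$\|y-\mathbf 1\pi^\top y\|^2=1+n(\pi^\top y)^2\le1+n\|\pi-\tfrac1n\mathbf 1\|^2=n\|\pi\|^2\le n.$$
Thus $\|A_k\|_2\le\sqrt n\,\bar\delta^k$. Since $0\preceq\Delta-vv^\top\preceq\Delta$, we also get $\|B_k\|_2\le b\bar\delta^k$. Moreover, $\|\mathbf 1\pi^\top\|_2\le\sqrt n$ and $\|v\mathbf 1^\top\|_2\le nv_{\max}\le b$. This proves (1).

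Because $V^t\to n\Delta$, the number $\delta_4$ is at least the largest column norm of $n\mathcal L\Delta$. Hence $\delta_4\ge nv_{\max}\sqrt{1-1/n}\ge nv_{\max}/\sqrt2$. Furthermore, $c_4\ge1/(nv_{\min})$, $\kappa_3\ge1$, and $c_2\ge6\sqrt n$ because $\gamma\ge\frac12$. Therefore
$$\bar\mu\sigma\ge6L\delta_4c_2c_4\ge\frac{36}{\sqrt2}\,abL>24abL. \qquad\square$$

### Proof that $\bar\delta<1$ in Section 4

Let $S$ be the space of vectors that are constant on each group. Both $S$ and $S^\perp$ are invariant under $\mathcal L$, $\Phi$, $\Psi$ and $V^t$. Let $Q$ be $\Phi$, one of the $\hat\Psi^t$, or their limit $\hat\Psi$. Each row of $Q$ indexed by $G$ puts the same total weight $h\in(0,1)$ on $G'$, and each row indexed by $G'$ puts the same total weight $h'\in(0,1)$ on $G$. On $S$, the norm of $\mathcal LQ$ is $|1-h-h'|<1$.

Now let $(y,y')\in S^\perp$. Then
$$\Phi(y,y')=(1-\rho)(y,y')+\rho\Big(\frac{y'-y}N,\ \frac{-y'}{2N-1}\Big),$$
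so $\Phi$ has norm at most $1-\rho+2\rho/N<1$ on $S^\perp$. For the other choices of $Q$ we have $Q(y,y')=(hy',0)$, so the norm on $S^\perp$ is $h<1$.

Thus $\delta_3<1$. The sequence $\|\mathcal L\hat\Psi^t\|_2$ and its limit are all below $1$, so $\delta_2<1$. Finally, $\gamma<1$ by definition. $\square$
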